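\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{natbib,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\def\independent{\perp \!\!\! \perp}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Asymptotic Normality in Cluster Randomized Experiments \\ by Comparison with Bernoulli Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theorem of Bugni, Canay, Shaikh and Tabord-Meehan for cluster randomized experiments with non-ignorable cluster sizes. The theorem states that estimators of the equally-weighted and size-weighted average treatment effects are asymptotically normal under covariate-adaptive stratified randomization. We prove it, under the original assumptions, by comparison with Bernoulli assignment, by which we mean an independent coin toss for each cluster. Once a linear function of the stratum imbalances is set aside, an elementary inequality for products allows the actual assignment to be replaced by coin tosses. One application of the central limit theorem for i.i.d.\ variables then gives the limit and its variance. No partial-sum process, conditional central limit theorem, Lindeberg condition or Delta method is needed. The same inequality yields the limits of the associated variance estimators.
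\end{abstract}

\section{Introduction}

In a cluster randomized experiment, whole groups of units, such as villages, schools or clinics, are treated or left untreated together. \cite{bcst}, henceforth BCST, study these experiments when cluster sizes are random and may be related to treatment effects, only some of the units in a cluster are observed, and assignment is balanced within strata. Their main result, Theorem 3.5 in their paper, is the asymptotic normality of an estimator of the size-weighted average treatment effect. Their Theorem 3.2 is its equally-weighted counterpart. In this paper, we give one short, self-contained proof of both.

To see where the difficulty lies, suppose that clinics are classified as large or small and that exactly half of each class is treated. The assignments are then dependent, and the classical central limit theorem does not apply. It would apply had each clinic tossed a coin. But clinics in the same class are exchangeable, so what matters for the distribution of an estimator is only \emph{how many} of each class are treated. With $G$ clinics, the two designs differ in these counts by $o_P(G)$.

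Our proof makes this observation quantitative. We subtract from the linearized estimator a linear function of the imbalances, chosen so that a cluster's contribution has the same mean, given its stratum, in either arm. Moving one cluster between arms then changes the characteristic function of the normalized sum by $O(1/G)$. Moving $o_P(G)$ clusters therefore has no effect in the limit, and it leaves a sum of i.i.d.\ variables.

We know of two earlier routes to results of this kind for a general stratified design. The first is due to \cite{bcs2018,bcs2019}. It reorders the sample by stratum and treatment, constructs auxiliary samples, and uses partial-sum processes to handle the random cell sizes; see also \cite{wang2023} and \cite{kim2026}. BCST follow this route, as extended by \cite{liu2023}. They obtain a joint limit for two numerators and two denominators, compute the ten distinct entries of its covariance matrix, and apply the Delta method.

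The second route is the simpler one and the closest to ours. It conditions on strata and assignments and applies a conditional central limit theorem; see \cite{ye2022}, \citet[Theorem 3]{ye2023}, \citet[Theorem 1]{bannick2025} and, for a recent instance, Appendix D.4 of \cite{maic2026}. One checks a Lindeberg condition along the realized assignments, shows that a random conditional variance converges, and then joins three limits, which come from the residuals, the imbalances and the composition of the strata. Our argument replaces the first two tasks by a finite-sample inequality. It also treats the residuals and the composition of the strata together as a single i.i.d.\ sum, so the only conditional limit that appears is the one assumed of the design. From this literature we retain the fact that observations are independent given strata and assignments, and the device of conditioning on strata to factor out the imbalances.

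The remaining ingredients are classical. Exchanging summands one at a time is the method of \cite{lindeberg1922}. Comparing a design having fixed counts with one having independent draws goes back to \cite{hajek1960}, and \cite{chung2013} use a related coupling for permutation tests. The identity we use for ratios is standard in survey sampling \citep[Chapter 6]{cochran1977}. Subtracting the part of the outcome that a design balances is also familiar: \cite{zhang2026}, for example, does so before applying a martingale central limit theorem to a particular family of sequential designs. Our contribution is to combine these ideas into the proof below, which we have not seen elsewhere. The theorems themselves are due to BCST.

Section \ref{sec:setup} records the model and the two parameters. Section \ref{sec:main} states the limit theorem and, as a supplement, the results on variance estimation. The Appendix contains the proofs.

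\section{Setup and Notation}\label{sec:setup}

\subsection{Notation and Sampling Framework}

Cluster $g \in \{1,\dots,G\}$ has size $N_g$, covariates $Z_g$ and treatment $A_g \in \{0,1\}$. Its $i$th unit has potential outcomes $Y_{i,g}(1)$ and $Y_{i,g}(0)$. The outcome $Y_{i,g}(A_g)$ is observed for $i$ in a subset $\mathcal M_g$ of $\{1,\dots,N_g\}$. Put
\[
\mathbf Y_g := (Y_{i,g}(1),Y_{i,g}(0) : 1 \le i \le N_g)~, \qquad W_g := (\mathbf Y_g,\mathcal M_g,Z_g,N_g)~,
\]
\[
\bar Y_g(a) := \frac{1}{|\mathcal M_g|}\sum_{i \in \mathcal M_g} Y_{i,g}(a)~, \qquad \bar Y_g := \bar Y_g(A_g)~.
\]
A superscript $(G)$ collects a variable over all clusters, and sums over $g$ run from $1$ to $G$. By a ``function of $W_g$'' we mean $f(W_g)$ for a real measurable $f$ that depends on neither $g$ nor $G$.

The stratum $S_g = S(Z_g,N_g)$ lies in a finite set $\mathcal S$, with $p(s) := P\{S_g = s\} > 0$ for each $s$. Fix a target proportion $\pi \in (0,1)$, and write $\pi_1 := \pi$ and $\pi_0 := 1-\pi$. The imbalance in stratum $s$ is
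\[
D_G(s) := \sum_g (A_g - \pi) I\{S_g = s\}~.
\]
The next two assumptions are Assumptions 2.1 and 2.2 of BCST.

\begin{assumption}\label{ass:A}
The assignment satisfies:
\begin{enumerate}[(a)]
\item $W^{(G)} \independent A^{(G)} \mid S^{(G)}$.
\item Almost surely, the conditional law of $(D_G(s)/\sqrt G : s \in \mathcal S)$ given $S^{(G)}$ converges weakly to $N(0,\mathrm{diag}\{p(s)\tau(s) : s \in \mathcal S\})$, where $0 \le \tau(s) \le \pi(1-\pi)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:W}
For every $g$ and $a \in \{0,1\}$:
\begin{enumerate}[(a)]
\item The triples $(\mathcal M_g,Z_g,N_g)$ are i.i.d.
\item Given all of these triples, the $\mathbf Y_g$ are independent, with laws $R(\mathcal M_g,Z_g,N_g)$ for a fixed kernel $R$.
\item $\mathcal M_g \independent \mathbf Y_g \mid Z_g,N_g$.
\item $E[\bar Y_g(a) \mid N_g] = E[N_g^{-1}\sum_{1 \le i \le N_g} Y_{i,g}(a) \mid N_g]$ a.s.
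\item $|\mathcal M_g| \ge 1$ a.s., and $E[N_g^2] < \infty$.
\item For a constant $C < \infty$, almost surely $E[Y_{i,g}(a)^2 \mid Z_g,N_g] \le C$ for all $1 \le i \le N_g$.
\end{enumerate}
\end{assumption}

Assumptions \ref{ass:W}.(a)--(b) express the law of $W^{(G)}$ as a product of $G$ identical factors, each consisting of the law of a triple followed by the kernel $R$. In other words, the $W_g$ are i.i.d.

\subsection{Parameters of Interest}

We use an index $j \in \{1,2\}$ to treat both parameters at once. Let $\omega_g := 1$ when $j = 1$ and $\omega_g := N_g/E[N_g]$ when $j = 2$, and define
\[
\theta_j := E\bigg[\frac{\omega_g}{N_g}\sum_{1 \le i \le N_g} \big(Y_{i,g}(1) - Y_{i,g}(0)\big)\bigg]~.
\]
Thus $\theta_1$ is the equally-weighted and $\theta_2$ the size-weighted cluster-level average treatment effect. In both cases $\omega_g > 0$, $E[\omega_g] = 1$ and $E[\omega_g^2] < \infty$. We suppress the dependence on $j$ of quantities built from $\omega_g$.

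\section{Main Results}\label{sec:main}

\subsection{Asymptotic Behavior of the Estimators}

The estimators studied by BCST are
\[
\hat\theta_{j,G} := \hat\mu_1 - \hat\mu_0~, \qquad \hat\mu_a := \frac{\sum_g \omega_g \bar Y_g I\{A_g = a\}}{\sum_g \omega_g I\{A_g = a\}}~.
\]
The unknown factor $E[N_g]$ cancels from these ratios. Averages over an empty arm, or over an empty arm within a stratum, may be defined arbitrarily, because these events have probability tending to zero.

To state the variance, let $U = (U_g(1),U_g(0))$ be any pair of square-integrable functions of $W_g$. Set
\[
U_g^\dagger(a) := U_g(a) - E[U_g(a) \mid S_g]~, \quad m_a(s) := E[U_g(a) \mid S_g = s] - E[U_g(a)]~, \quad b(s) := \frac{m_1(s)}{\pi} + \frac{m_0(s)}{1-\pi}~,
\]
and
\begin{equation}\label{eq:sigma}
\sigma^2(U) := \frac{\var[U_g^\dagger(1)]}{\pi} + \frac{\var[U_g^\dagger(0)]}{1-\pi} + E\big[(m_1(S_g) - m_0(S_g))^2\big] + E\big[\tau(S_g)\, b(S_g)^2\big]~.
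\end{equation}

\begin{theorem}[BCST, Theorems 3.2 and 3.5]\label{thm:main}
Let Assumptions \ref{ass:A} and \ref{ass:W} hold, and let $j \in \{1,2\}$. As $G \to \infty$,
\[
\sqrt G(\hat\theta_{j,G} - \theta_j) \xrightarrow{d} N(0,\sigma_j^2)~,
\]
where $\sigma_j^2 := \sigma^2(\tilde Y)$, with
\[
\tilde Y_g(a) := \omega_g(\bar Y_g(a) - \mu_a)~, \qquad \mu_a := E[\omega_g \bar Y_g(a)]~.
\]
\end{theorem}

\begin{remark}
The whole argument consists of Lemmas \ref{lem:swap} and \ref{lem:clt} and the first proof in Appendix \ref{sec:proofs}. The case $\sigma_j^2 = 0$ needs no separate treatment. Nor is there a variance formula to simplify at the end: the first three terms of \eqref{eq:sigma} appear directly as the variance of one i.i.d.\ summand, and the fourth comes from Assumption \ref{ass:A}.(b).
\end{remark}

\begin{remark}
Lindeberg's method ordinarily exchanges all $G$ summands. It must therefore match two moments and show that each exchange costs $o(1/G)$. Here only $o_P(G)$ summands are exchanged, so a cost of $O(1/G)$ is affordable. This is why matching means is enough, and why no truncation is needed although only second moments are assumed.
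\end{remark}

\begin{remark}
Apart from the identification of $\mu_1 - \mu_0$ with $\theta_j$, the proof uses only that $\omega_g$ is a positive, square-integrable function of $(\mathcal M_g,Z_g,N_g)$ with mean one. The choice $\omega_g = |\mathcal M_g|/E[|\mathcal M_g|]$ thus shows that the ordinary difference in means is asymptotically normal around the sample-weighted effect. This includes the consistency statement in Theorem 3.1 of BCST.
\end{remark}

\subsection{Variance Estimation}

BCST consider two estimators of $\sigma_j^2$. The conventional one, which is heteroskedasticity-robust for $j = 1$ and cluster-robust for $j = 2$, is
\[
\tilde\sigma^2_{j,G} := \sum_{a \in \{0,1\}} \frac{G^{-1}\sum_g \omega_g^2(\bar Y_g - \hat\mu_a)^2 I\{A_g = a\}}{\big(G^{-1}\sum_g \omega_g I\{A_g = a\}\big)^2}~.
\]
For the other, let $V_g := \bar Y_g$ when $j = 1$ and $V_g := N_g(\bar Y_g - \hat\mu_{A_g})/\bar N_G$ when $j = 2$, where $\bar N_G := G^{-1}\sum_g N_g$. Let $\hat v_a$ and $\hat q_a$ be the averages of $V_g$ and $V_g^2$ in arm $a$, and let $\hat v_a(s)$ be the average of $V_g$ in arm $a$ of stratum $s$. With $\hat m_a(s) := \hat v_a(s) - \hat v_a$ and $\hat p(s) := G^{-1}\sum_g I\{S_g = s\}$, put
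\begin{align*}
\hat\sigma^2_{j,G} := {} & \sum_{a \in \{0,1\}} \frac{1}{\pi_a}\bigg(\hat q_a - \sum_{s \in \mathcal S} \hat p(s)\hat v_a(s)^2\bigg) \\
& + \sum_{s \in \mathcal S} \hat p(s)\bigg[(\hat m_1(s) - \hat m_0(s))^2 + \tau(s)\Big(\frac{\hat m_1(s)}{\pi} + \frac{\hat m_0(s)}{1-\pi}\Big)^2\bigg]~.
\end{align*}

\begin{theorem}[BCST, Theorems 3.3, 3.4, 3.6 and 3.7]\label{thm:var}
In the setting of Theorem \ref{thm:main}, with $b$ computed from $U = \tilde Y$,
\[
\hat\sigma^2_{j,G} \xrightarrow{p} \sigma_j^2~, \qquad
\tilde\sigma^2_{j,G} \xrightarrow{p} \sum_{a \in \{0,1\}} \frac{\var[\tilde Y_g(a)]}{\pi_a} = \sigma_j^2 + \sum_{s \in \mathcal S} p(s)\big(\pi(1-\pi) - \tau(s)\big) b(s)^2~.
\]
\end{theorem}

When $\sigma_j^2 > 0$, Slutsky's theorem now shows that normal confidence intervals based on $\hat\sigma_{j,G}$ have exact limiting coverage. Those based on $\tilde\sigma_{j,G}$ are conservative unless every term of the last sum vanishes.

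\appendix
\section{Appendix}

We write CLT for the Lindeberg--L\'evy theorem: if $\xi_g$ are i.i.d.\ with mean zero and variance $v \in [0,\infty)$, then $G^{-1/2}\sum_g \xi_g \xrightarrow{d} N(0,v)$. We write LLN for the weak law of large numbers for i.i.d.\ integrable variables. The other limit theorems we use are bounded convergence, the Slutsky and continuous mapping theorems, and the equivalence of weak convergence with pointwise convergence of characteristic functions. Assumptions \ref{ass:A} and \ref{ass:W} are in force, and $\ii$ denotes the imaginary unit.

\subsection{Auxiliary Results}

Let $B_1,B_2,\dots$ be i.i.d.\ Bernoulli$(\pi)$ variables, independent of all the variables introduced so far. Put
\[
\mathcal F_G := \sigma(S^{(G)},A^{(G)},B^{(G)})~, \qquad \Delta_G(s) := \sum_g (A_g - B_g) I\{S_g = s\}~.
\]

\begin{lemma}\label{lem:swap}
Let $X_g(1)$ and $X_g(0)$ be functions of $W_g$, and let $\varphi_{a,s}(u) := E[e^{\ii u X_g(a)} \mid S_g = s]$. For every real $u$,
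\begin{equation}\label{eq:swap}
\Big| E\Big[e^{\ii u\sum_g X_g(A_g)} - e^{\ii u\sum_g X_g(B_g)} \,\Big|\, \mathcal F_G\Big] \Big| ~\le~ \sum_{s \in \mathcal S} |\Delta_G(s)| \, |\varphi_{1,s}(u) - \varphi_{0,s}(u)|~.
\end{equation}
If $\varphi_{1,s}(u_G) - \varphi_{0,s}(u_G) = O(1/G)$ for each $s$, then the left-hand side at $u = u_G$ tends to zero in $L^1$.
\end{lemma}

\begin{proof}
Because the $W_g$ are i.i.d., they are independent given $S^{(G)}$, each with its conditional law given its own stratum. By Assumption \ref{ass:A}.(a) and the independence of $B^{(G)}$, the same holds given $\mathcal F_G$. The left-hand side of \eqref{eq:swap} therefore equals
\[
\Big|\prod_g \varphi_{A_g,S_g}(u) - \prod_g \varphi_{B_g,S_g}(u)\Big|~.
\]
Up to order, stratum $s$ contributes the same factors to both products, except that $|\Delta_G(s)|$ of them are $\varphi_{1,s}(u)$ in one product and $\varphi_{0,s}(u)$ in the other. Hence \eqref{eq:swap} follows from the telescoping bound $|\prod_g z_g - \prod_g z_g'| \le \sum_g |z_g - z_g'|$, valid for complex numbers of modulus at most one.

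For the last claim, $D_G(s) = O_P(\sqrt G)$ by Assumption \ref{ass:A}.(b) and bounded convergence. The LLN then gives $\Delta_G(s) = D_G(s) - \sum_g (B_g - \pi)I\{S_g = s\} = o_P(G)$. So the left-hand side of \eqref{eq:swap} is $o_P(1)$, and it is bounded by $2$.
\end{proof}

\begin{lemma}\label{lem:clt}
If $U_g(1)$ and $U_g(0)$ are square-integrable functions of $W_g$ with mean zero, then
\[
T_G := \frac{1}{\sqrt G}\sum_g \bigg(\frac{A_g U_g(1)}{\pi} - \frac{(1-A_g)U_g(0)}{1-\pi}\bigg) \xrightarrow{d} N(0,\sigma^2(U))~.
\]
\end{lemma}

\begin{proof}
Define
\[
X_g(1) := \frac{U_g^\dagger(1)}{\pi} + m_1(S_g) - m_0(S_g)~, \qquad X_g(0) := -\frac{U_g^\dagger(0)}{1-\pi} + m_1(S_g) - m_0(S_g)~.
\]
Then $U_g(1)/\pi = X_g(1) + (1-\pi)b(S_g)$ and $-U_g(0)/(1-\pi) = X_g(0) - \pi b(S_g)$, so
\[
T_G = \frac{1}{\sqrt G}\sum_g X_g(A_g) + L_G~, \qquad L_G := \sum_{s \in \mathcal S} b(s)\frac{D_G(s)}{\sqrt G}~.
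\]
The variables $X_g(1)$ and $X_g(0)$ have the same mean given $S_g$. Since $|e^{\ii x} - 1 - \ii x| \le x^2/2$, it follows that, for each real $t$,
\[
\big|\varphi_{1,s}(t/\sqrt G) - \varphi_{0,s}(t/\sqrt G)\big| \le \frac{t^2}{2G}\, E[X_g(1)^2 + X_g(0)^2 \mid S_g = s] = O(1/G)~.
\]
With $H_G := G^{-1/2}\sum_g X_g(B_g)$, we obtain
\begin{align*}
E[e^{\ii t T_G}] &\overset{(1)}{=} E\big[e^{\ii t H_G} e^{\ii t L_G}\big] + o(1) \\
&\overset{(2)}{=} E\big[e^{\ii t H_G}\, E[e^{\ii t L_G} \mid S^{(G)}]\big] + o(1) \\
&\overset{(3)}{=} E\big[e^{\ii t H_G}\big]\, e^{-t^2 E[\tau(S_g) b(S_g)^2]/2} + o(1)~.
\end{align*}
Step (1) is Lemma \ref{lem:swap}, since $e^{\ii t L_G}$ is $\mathcal F_G$-measurable and has modulus one. Step (2) holds because $(W^{(G)},B^{(G)}) \independent A^{(G)} \mid S^{(G)}$. Step (3) uses Assumption \ref{ass:A}.(b) and bounded convergence.

The $X_g(B_g)$ are i.i.d.\ with mean zero. Because $E[U_g^\dagger(a) \mid S_g] = 0$, their variance $\pi E[X_g(1)^2] + (1-\pi)E[X_g(0)^2]$ is the sum of the first three terms of \eqref{eq:sigma}. The CLT applied to $H_G$ now gives $E[e^{\ii t T_G}] \to e^{-t^2\sigma^2(U)/2}$.
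\end{proof}

The last lemma is needed only for Theorem \ref{thm:var}.

\begin{lemma}\label{lem:lln}
If $\xi_g$ is an integrable function of $W_g$ and $a \in \{0,1\}$, then $G^{-1}\sum_g \xi_g I\{A_g = a\} \xrightarrow{p} \pi_a E[\xi_g]$.
\end{lemma}

\begin{proof}
Take $X_g(a) = \xi_g$ and $X_g(1-a) = 0$. Since $|e^{\ii x} - 1| \le |x|$, Lemma \ref{lem:swap} applies with $u_G = t/G$. The characteristic function of the average thus has the same limit as that of $G^{-1}\sum_g \xi_g I\{B_g = a\}$. By the LLN, this limit is the characteristic function of the constant $\pi_a E[\xi_g]$.
\end{proof}

\subsection{Proof of Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Jensen's inequality and Assumptions \ref{ass:W}.(c) and (f), both $\bar Y_g(a)$ and $N_g^{-1}\sum_{i \le N_g} Y_{i,g}(a)$ have second moment at most $C$ given $(\mathcal M_g,Z_g,N_g)$. Their products with $\omega_g$ therefore have second moment at most $C E[\omega_g^2] < \infty$. It follows that $\tilde Y_g(a)$ is square-integrable with mean zero. Conditioning on $N_g$ and using Assumption \ref{ass:W}.(d) also gives $\theta_j = \mu_1 - \mu_0$.

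Whenever both arms are non-empty, we thus have the exact identity
\[
\sqrt G(\hat\theta_{j,G} - \theta_j) = \frac{T_{G,1}}{K_{G,1}} - \frac{T_{G,0}}{K_{G,0}}~,
\]
where
\[
T_{G,a} := \frac{1}{\pi_a\sqrt G}\sum_g \tilde Y_g(a) I\{A_g = a\}~, \qquad K_{G,a} := \frac{1}{\pi_a G}\sum_g \omega_g I\{A_g = a\}~.
\]
Apply Lemma \ref{lem:clt} with $U_g(1-a) = 0$. The choice $U_g(a) = \tilde Y_g(a)$ shows that $T_{G,a} = O_P(1)$. The choice $U_g(a) = \omega_g - 1$, together with $\sum_g I\{A_g = a\} = \pi_a G + (2a-1)\sum_s D_G(s)$, shows that $K_{G,a} \xrightarrow{p} 1$. Hence
\[
\sqrt G(\hat\theta_{j,G} - \theta_j) = T_{G,1} - T_{G,0} + o_P(1)~,
\]
and Lemma \ref{lem:clt} with $U = \tilde Y$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
The preceding proof shows that $\hat\mu_a \xrightarrow{p} \mu_a$. On $\{A_g = a\}$,
\[
\omega_g(\bar Y_g - \hat\mu_a) = \tilde Y_g(a) - (\hat\mu_a - \mu_a)\omega_g~.
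\]
Raise this identity to the power $r \in \{0,1,2\}$ and expand. Every monomial of degree at most two in $\tilde Y_g(a)$ and $\omega_g$ is integrable, so Lemma \ref{lem:lln} gives
\begin{equation}\label{eq:moments}
\frac1G\sum_g \big(\omega_g(\bar Y_g - \hat\mu_a)\big)^r I\{A_g = a, S_g = s\} \xrightarrow{p} \pi_a\, p(s)\, E[\tilde Y_g(a)^r \mid S_g = s]~.
\end{equation}
Summing over $s$ with $r = 2$, and using $K_{G,a} \xrightarrow{p} 1$, yields the limit of $\tilde\sigma^2_{j,G}$. The second expression for that limit follows from $\var[\tilde Y_g(a)] = \var[\tilde Y_g^\dagger(a)] + E[m_a(S_g)^2]$ and the identity
\[
\frac{m_1(s)^2}{\pi} + \frac{m_0(s)^2}{1-\pi} = (m_1(s) - m_0(s))^2 + \pi(1-\pi) b(s)^2~.
\]

For $\hat\sigma^2_{j,G}$, let $U = \bar Y$ when $j = 1$ and $U = \tilde Y$ when $j = 2$. Then
\[
\hat v_a(s) \xrightarrow{p} E[U_g(a) \mid S_g = s]~, \qquad \hat v_a \xrightarrow{p} E[U_g(a)]~, \qquad \hat q_a \xrightarrow{p} E[U_g(a)^2]~.
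\]
For $j = 1$ these limits come from Lemma \ref{lem:lln}. For $j = 2$ they come from \eqref{eq:moments} and $\bar N_G \xrightarrow{p} E[N_g]$. Moreover, $\hat p(s) \xrightarrow{p} p(s)$ by the LLN, and
\[
\var[U_g^\dagger(a)] = E[U_g(a)^2] - \sum_{s \in \mathcal S} p(s)\big(E[U_g(a) \mid S_g = s]\big)^2~.
\]
The continuous mapping theorem gives $\hat\sigma^2_{j,G} \xrightarrow{p} \sigma^2(U)$. This equals $\sigma_j^2$ in both cases, because \eqref{eq:sigma} is unchanged when constants are added to $U_g(1)$ and $U_g(0)$.
\end{proof}

\end{document}
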